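# A Perimeter Barrier for the $K$-Functional in Learning Theory, and a Classifier That Breaks It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $L^1$ $K$-functional of learning theory for nonconstant $\pm1$-valued targets on the sphere $S^q$, $q\ge2$, with the uniform measure and zonal Mercer kernels bounded by one. For every target of finite perimeter, the best rate over all such kernels is exactly $\lambda^{1/q}$, with or without offset. For $q\ge3$ we construct one target of infinite perimeter and one kernel with the faster rate $O(\lambda^{1/(q-1/160)})$, and we show that no pair does better than $\lambda^{1/(q-1)}$. For $q=2$ the example works along a sequence $\lambda\to0$. For the noise-free hinge regularization error, optimized over these kernels, the hemisphere is the easiest target in order of magnitude if and only if $q\ge4$.

## 1. Introduction

A support vector machine minimizes an empirical hinge risk plus a multiple of the squared norm of a reproducing kernel Hilbert space. The part of its error that does not depend on the sample is a problem of approximation theory.

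Let $\mu$ be the uniform probability measure on $S^q$, and let $\Phi$ be a Mercer kernel with Hilbert space $(\mathscr H_\Phi,\|\cdot\|_\Phi)$. By a *classifier* we mean a measurable $f:S^q\to\{-1,1\}$ that is not almost everywhere constant. For inputs drawn from $\mu$ and labels $y=f(x)$, the regularization error with offset and its $K$-functional are (see [1, 2])

$$\overline D_\Phi(f,\lambda)=\inf_{g}\Big\{\int(1-fg)_+\,d\mu+\lambda\|g^*\|_\Phi^2\Big\},\tag{1.1}$$

$$\overline K_\Phi(f,\lambda)=\inf_{g}\big\{\|f-g\|_1+\lambda\|g^*\|_\Phi^2\big\},\tag{1.2}$$

where $g=b+g^*$ with $b\in\mathbb R$ and $g^*\in\mathscr H_\Phi$. Requiring $b=0$ gives $D_\Phi$ and $K_\Phi$. Clearly $\overline D_\Phi\le\overline K_\Phi\le K_\Phi$ and $\overline D_\Phi\le D_\Phi\le K_\Phi$.

Sheng and Xiang [1] bounded these $K$-functionals and their $L^p$ versions for zonal kernels with regularly decaying coefficients. For a target with $\gamma$ derivatives, their Corollary 2.2 gives exponents of $\lambda$ up to $\gamma/(2\gamma+4q-2)$. For a spherical cap this is less than $1/(4q)$. In $\mathbb R^q$, the estimate of Steinwart and Scovel [3] for Gaussians of tuned width gives $\lambda^{1/(q+1)}$ for a noise-free problem with smooth boundary. Optimization over a family of kernels is analysed in [4]. For a fixed kernel, inverse theorems tie rates to smoothness [5, 6], and scaling arguments predict a curse of dimensionality for particular isotropic kernels even at a flat interface [7].

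We ask how far the rate can be improved when both the zonal kernel and the classifier are free. These results suggest that the hemisphere should be the best case. We prove that it is, up to constants, among classifiers of finite perimeter: each of them has optimal rate $\lambda^{1/q}$. Our main result is that the suggestion is false in general. For $q\ge3$, a suitably corrugated boundary of infinite area is easier than every boundary of finite area, by a power of $\lambda$ and for all small $\lambda$.

The mechanism is resonance between parallel faces. For sufficiently smooth sets, spherical averages of the Fourier transform decay as they do for the ball [8], while oscillating boundaries can make them large at selected radii (see [9]). We need nearly the whole boundary to resonate, at every scale. Among the other ingredients, Lemma 3.1(i) is the identity underlying kernel learning [10], and the norm in it is that of the Fourier algebra [11]. The proof of Theorem 2.3 uses slicing in the manner of phase transition problems [12] and, for $q=2$, an estimate modelled on Mattila's [13].

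Section 2 fixes notation and states the results. Section 3 contains six lemmas, and Section 4 contains the proofs. The letters $c,C$ denote positive constants, and $X\sim Y$ means $cY\le X\le CY$.

## 2. Notations and Results

### 2.1. Notations

Throughout, $q\ge2$. We write $d(x,y)$ for geodesic distance, $B(x,r)$ for geodesic balls, and $|\Gamma|$ for the $(q-1)$-dimensional Hausdorff measure, or *area*, of a set $\Gamma$. A classifier has *finite perimeter* if the set $\{f=1\}$ does.

Let $Y_l$ be the projection onto the spherical harmonics of degree $l$. They form a space of dimension $d_l\sim(l+1)^{q-1}$, on which $-\Delta$ equals $\Lambda_l=l(l+q-1)$. The generalized Legendre polynomials $P_l$, normalized by $P_l(1)=1$, satisfy

$$|P_l(\cos\theta)|+\frac1l\Big|\frac{d}{d\theta}P_l(\cos\theta)\Big|\le C(l\sin\theta)^{-(q-1)/2},\qquad l\ge1\tag{2.1}$$

(see [14, Theorem 7.32.2]). Let $\mathcal Z$ be the class of kernels

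$$\Phi(x,y)=\sum_{l\ge0}a_ld_lP_l(x\cdot y),\qquad a_l\ge0,\quad\sum_{l\ge0}a_ld_l\le1.\tag{2.2}$$

These are all the zonal Mercer kernels with $\Phi(x,x)\le1$, and $\|g\|_\Phi^2=\sum_la_l^{-1}\|Y_lg\|_2^2$. We put

$$\|g\|_A=\sum_{l\ge0}\sqrt{d_l}\,\|Y_lg\|_2 .$$

A *chart* is a map $\sigma(u)=O(u,1)/\sqrt{1+|u|^2}$, $u\in\mathbb R^q$, where $O$ is an orthogonal matrix. Charts send hyperplanes into great spheres. On $|u|\le r\le1$ they distort lengths by factors $1+O(r^2)$, and in any chart

$$\Delta=(1+|u|^2)\Big(\sum_{i,j}(\delta_{ij}+u_iu_j)\partial_i\partial_j+2u\cdot\nabla\Big).\tag{2.3}$$

The coordinate $u_2$ will always be the one normal to a boundary.

### 2.2. Main Results

In all statements $0<\lambda\le1$.

**Theorem 2.1.** *Let $f$ be a classifier of finite perimeter. Then, with constants depending on $f$ and $q$,*

$$\inf_{\Phi\in\mathcal Z}\overline K_\Phi(f,\lambda)\sim\inf_{\Phi\in\mathcal Z}K_\Phi(f,\lambda)\sim\lambda^{1/q}.$$

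The kernel here may depend on both $f$ and $\lambda$. The next theorem breaks this barrier with a fixed kernel and no offset.

**Theorem 2.2.** *For every $q\ge3$ there are a classifier $f$ and a kernel $\Phi\in\mathcal Z$, with all $a_l>0$, such that*

$$K_\Phi(f,\lambda)\le C\lambda^{1/(q-1/160)}.\tag{2.4}$$

*For $q=2$ there is such a pair for which (2.4) holds along a sequence $\lambda\to0$.*

**Theorem 2.3.** *Let $\Phi\in\mathcal Z$, and let $f$ be a classifier both of whose classes have measure at least $\alpha>0$.*

(i) *If $a_l\le Ml^{-\beta}$ for $l\ge1$, where $\beta>1$, then $\overline K_\Phi(f,\lambda)\ge c\lambda^{1/\beta}$ with $c=c(q,\alpha,\beta,M)$. In particular, $\overline K_\Phi(f,\lambda)\ge c(q,\alpha)\lambda^{1/(q-1)}$ for every $\Phi\in\mathcal Z$ when $q\ge3$.*

(ii) *One has $\overline D_\Phi(f,\lambda)\ge c(q,\alpha)\lambda^{\vartheta}$, where $\vartheta=2/3$ for $q=2$, $\vartheta=1/2$ for $q=3$, and $\vartheta=1/3$ for $q\ge4$.*

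Nonincreasing coefficients satisfy $a_l=O(l^{-q})$, by (2.2). So the pair in Theorem 2.2 must be irregular on both sides: $f$ has infinite perimeter, and the coefficients of $\Phi$ are not monotone.

Let $\theta_q$ be the supremum of the $\theta$ for which $K_\Phi(f,\lambda)=O(\lambda^\theta)$ for some classifier and some zonal Mercer kernel. Then

$$\frac1q<\frac1{q-1/160}\le\theta_q\le\frac1{q-1},\qquad q\ge3.$$

Thus $\theta_q-1/q\sim q^{-2}$. The number $1/160$ is not optimized. We do not determine $\theta_q$ exactly, nor do we decide whether $\theta_2>1/2$.

**Corollary 2.4.** *Let $f_0$ be the classifier of a hemisphere. Then*

$$\inf_{\Phi\in\mathcal Z}\overline D_\Phi(f_0,\lambda)\sim\inf_{\Phi\in\mathcal Z}D_\Phi(f_0,\lambda)\sim\lambda^{1/\min(q,3)}.$$

*The relation $\inf_\Phi\overline D_\Phi(f_0,\lambda)=O(\inf_\Phi\overline D_\Phi(f,\lambda))$ holds for every classifier $f$ if and only if $q\ge4$.*

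All the lower bounds also hold for the finite-centre subspaces of $\mathscr H_\Phi$ used in [1], whatever the centres.

## 3. Some Lemmas

The first lemma removes the kernel from the problem and gives two ways of bounding $\|\cdot\|_A$.

**Lemma 3.1.** (i) *For real $g$, $\min_{\Phi\in\mathcal Z}\|g\|_\Phi=\|g\|_A$.*

(ii) *For smooth $v$, $\|v\|_A\le C\big(\|v\|_2+\|v\|_2^{3/4}\|\Delta^qv\|_2^{1/4}\big)$.*

(iii) *Let $n,W\ge1$, $0\le\tau\le n$ and $L=(1-n^{-2}\Delta)^q$. For smooth complex $v$,*

$$\|v\|_A^2\le Cn^{q-1}W\big(\|Lv\|_2^2+(nW)^{-2}\|L(\Delta+\tau^2)v\|_2^2\big).$$

*Proof.* (i) The Cauchy inequality gives $\|g\|_A\le\|g\|_\Phi$. If $0<\|g\|_A<\infty$, equality holds for $a_l=\|Y_lg\|_2/(\sqrt{d_l}\,\|g\|_A)$.

(ii) Splitting at degree $n\ge1$ gives $\|v\|_A\le Cn^{q/2}\|v\|_2+Cn^{-3q/2}\|\Delta^qv\|_2$. Now optimize $n$.

(iii) We have $d_l(1+\Lambda_l/n^2)^{-2q}\le Cn^{q-2}(l+1)$. By the Cauchy inequality it therefore suffices to show

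$$\sum_l\frac{l+1}{1+(\Lambda_l-\tau^2)^2/(nW)^2}\le CnW.$$

Since $\Lambda_{l+1}-\Lambda_l\ge l+1$, the sum of $l+1$ over those $l$ with $j\le(\Lambda_l-\tau^2)/(nW)<j+1$ is at most

$$nW+C\big(n+\sqrt{(|j|+1)nW}\big)\le CnW(1+|j|)^{1/2}.$$

Multiply by $C/(1+j^2)$ and sum over $j\in\mathbb Z$. □

Fix a smooth $\varphi\ge0$ on $[0,\infty)$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. For $s\le1$, let $S_sF(x)$ be the average of $F$ with weight $\varphi(d(x,\cdot)/s)$. Let $\varphi_s$ be the corresponding mollifier on $\mathbb R^q$.

**Lemma 3.2.** *Let $F$ be a classifier of finite perimeter with reduced boundary $\Gamma$. For $s\le1/2$ put $v_s=S_sF-S_{2s}F$. Then, for every Borel set $U$,*

$$\int_U|v_s|^2d\mu\le Cs\,\big|\{x\in\Gamma:d(x,U)\le2s\}\big|.\tag{3.1}$$

*Moreover,*

$$\|S_sF-F\|_1\le Cs|\Gamma|,\quad\|\Delta^qv_s\|_2^2\le Cs^{1-4q}|\Gamma|,\quad\|v_s\|_A^2\le Cs^{1-q}|\Gamma|.\tag{3.2}$$

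*Proof.* Let $\omega_s(x)$ be the mean of $|F(y)-F(x)|$ over $y\in B(x,s)$. For smooth $F$, integration along geodesics gives

$$\int_U\omega_s\,d\mu\le s\int_{d(\cdot,U)\le s}|\nabla F|\,d\mu.$$

By mollification this extends to functions of bounded variation. For our $F$ we have $\omega_s\le2$ and $|S_sF-F|\le C\omega_s$. Also $|v_s|+s^{2q}|\Delta^qv_s|\le C\omega_{2s}$, because the kernels involved have mean zero and size $O(s^{-q})$. This proves all but the last estimate, which follows from Lemma 3.1(ii). □

The next lemma says that a zonal function hardly correlates with a wave packet unless the packet points towards its pole.

**Lemma 3.3.** *Let $\Psi$ be a Schwartz function on $\mathbb R^q$ whose Fourier transform has compact support in $\{|\xi_2|>0.9|\xi|\}$. Let $\sigma$ be a chart and $y=\sigma(z)$, where $0<|z|\le1$ and $|z_2|\le|z|/2$. For all $\Phi\in\mathcal Z$, $0<r\le1$ and $j\ge1$,*

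$$\Big|\int\Phi(\sigma(ru),y)\Psi(u)\,du\Big|\le C(j,\Psi)\,(r/|z|)^j.$$

*Proof.* We may take $O$ to be the identity. Put $z'=z/|z|$, and let $v$ be the normalized projection of $e_2$ onto $z^\perp$. The angle between $v$ and $e_2$ is at most $\pi/6$, so $|v\cdot\xi|\ge|\xi|/2$ on the support of $\widehat\Psi$.

The rotations in the plane spanned by $(v,0)$ and $(-z'/|z|,1)$ fix $y$. In the coordinates $u\mapsto\sigma(ru)$, their generator is a constant multiple of

$$v+\frac r{|z|}R(u),\qquad R(u)=(v\cdot u)z'-(z'\cdot u)v+r|z|(v\cdot u)u.$$

The function $H(u)=\Phi(\sigma(ru),y)$ is bounded by $1$ and constant along this field. Define a Schwartz function $\Theta$ by $\widehat\Theta=\widehat\Psi/(iv\cdot\xi)$. Integration by parts, first for polynomial kernels and then by uniform convergence, gives

$$\int H\Psi\,du=\int H\operatorname{div}(v\Theta)\,du=-\frac r{|z|}\int H\operatorname{div}(R\Theta)\,du.$$

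The field $R$ is polynomial with bounded coefficients. Hence $\operatorname{div}(R\Theta)$ has Fourier support in that of $\Psi$, and its Schwartz seminorms are bounded independently of $r$ and $z$. Repeat the step $j$ times. □

The following two lemmas serve the construction of the example.

**Lemma 3.4.** *Let $\sigma$ be a chart and $J$ an isometry of $\mathbb R^q$ with $|J0|\le r$, where $r$ is small. There is a chart $\sigma_J$ such that $|\sigma_J(u)-\sigma(Ju)|\le Cr^2$ for $|u|\le r$, and such that $\sigma_J$ and $\sigma\circ J$ map $\{u_2=0\}$ into the same great sphere and $\{u_2<0\}$ to the same side of it.*

*Proof.* The derivative of $\sigma\circ J$ at $0$ is within $O(r^2)$ of an isometry. Orthonormalize the images of the $e_i$, taking $e_2$ last. Let $\sigma_J$ be the chart with centre $\sigma(J0)$ and this frame, and apply Taylor's formula. □

For $v\in L^1(\mathbb R^d)$, $s>0$ and real $p$, put $[v]_{s,p}=\int|\widehat v(\xi)|(1+s|\xi|)^p\,d\xi$. This quantity is invariant under isometries.

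**Lemma 3.5.** *Suppose that $|z|\ge s$ and that $u\cdot z/|z|^2$ varies by at most $C_0$ on the support of $v$. Then*

$$\Big[\sum_{j=0}^{n-1}v(\cdot-jz)\Big]_{s,p}\le C(C_0,p)\log(2n)\,[v]_{s,p}.$$

*Proof.* After a translation, $v(u)=v(u)\eta(u\cdot z/|z|^2)$ for a fixed $\eta\in C_c^\infty(\mathbb R)$. So $|\widehat v(\xi)|\le\int|\widehat\eta(t)|\,|\widehat v(\xi-tz/|z|^2)|\,dt$. The sum has Fourier transform $\widehat v(\xi)E_n(\xi\cdot z)$, where $E_n(t)=\sum_{j<n}e^{-ijt}$. A change of variables bounds the left side by

$$[v]_{s,p}\,\sup_{t'}\int|\widehat\eta(t)|(1+|t|)^{|p|}|E_n(t+t')|\,dt.$$

The integral of $|E_n|$ over a period is $O(\log 2n)$. □

The last lemma finds a steep transition on many great circles.

**Lemma 3.6.** *Let $f$ and $\alpha$ be as in Theorem 2.3. Let $g$ be continuous with $\int(1-fg)_+d\mu\le\varepsilon$, where $0<\varepsilon\le\alpha/4$. Let $\gamma$ be a uniformly distributed great circle. On an event $\Omega$ of probability at least $\alpha^2/8$, the circle $\gamma$ contains an arc of length at most $\delta=32\pi\varepsilon/\alpha^2$ whose endpoints $x,y$, chosen measurably, satisfy $g(x)-g(y)=1$.*

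*Proof.* Realize $\gamma$ as the circle through two independent uniform points $x_0,y_0$. With probability at least $\alpha^2/4$ we have $g(x_0)>1/2$ and $g(y_0)<-1/2$. The length of $\gamma\cap\{|g|\le1/2\}$ has expectation at most $4\pi\varepsilon$, so it exceeds $\delta$ with probability at most $\alpha^2/8$. In the remaining cases, move from $x_0$ to $y_0$. Let $y$ be the first point with $g=-1/2$, and let $x$ be the last earlier point with $g=1/2$. □

## 4. Proof of the Main Results

We shall use the following consequence of the reproducing property. If $\nu$ is a finite signed measure of total mass zero and $g=b+g^*$, then

$$\Big|\int g\,d\nu\Big|\le\|g^*\|_\Phi\Big(\iint\Phi\,d\nu\,d\nu\Big)^{1/2}.\tag{4.1}$$

*Proof of Theorem 2.1.* For a classifier $F$ and small $\varepsilon$, choose $j_0$ with $1/2<2^{j_0}\varepsilon\le1$. Then

$$S_\varepsilon F=\sum_{0\le j<j_0}v_{2^j\varepsilon}+S_{2^{j_0}\varepsilon}F,\qquad\|S_{2^{j_0}\varepsilon}F\|_A\le C.\tag{4.2}$$

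By (3.2), $\|f-S_\varepsilon f\|_1\le C\varepsilon$ and $\|S_\varepsilon f\|_A^2\le C\varepsilon^{1-q}$. Lemma 3.1(i) with $\varepsilon\sim\lambda^{1/q}$ gives the upper bound.

For the lower bound we use De Giorgi's theorem [15, Theorems 15.5 and 15.9]. The reduced boundary has area equal to the perimeter, which is positive here. Up to a null set, it is a countable union of compact subsets of $C^1$ hypersurfaces, on which the measure-theoretic normal is the usual one. At each of its points, the blow-ups of the set converge in $L^1_{\rm loc}$ to the corresponding half-space.

At such a point $x$, choose a chart $\sigma_x$ centred at $x$ that sends $e_2$ to the outer normal of $\{f=1\}$. By Egorov's theorem there is a compact set $X$ of positive area, lying in one of the hypersurfaces, such that:

- $f(\sigma_x(ru))\to-\operatorname{sgn}u_2$ in $L^1_{\rm loc}$ as $r\to0$, uniformly for $x\in X$;
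- for $x,y\in X$, the point $z=\sigma_x^{-1}(y)$ satisfies $|z|\le1/10$ and $|z_2|\le|z|/10$.

Choose a real $\Psi$ as in Lemma 3.3 with $\int\Psi(u)\operatorname{sgn}u_2\,du=-1$. This is possible because the Fourier transform of $\operatorname{sgn}u_2$ has the whole $\xi_2$-axis as its support. Let $\nu_x$ be the image of $\Psi(u)\,du$ under $u\mapsto\sigma_x(ru)$. It has total mass zero, and its density is bounded by $C_jr^{-q}(1+d(x,\cdot)/r)^{-j}$ for every $j$. For small $r$ we have $\int f\,d\nu_x\ge1/2$ for all $x\in X$.

Let $x,y\in X$ and $d=d(x,y)\ge r$. Lemma 3.3 applies, in the chart $\sigma_x$, to every point of $B(y,d/10)$. Outside this ball, $\nu_y$ has variation $O((r/d)^{q+1})$. Hence, for all $x,y\in X$,

$$\Big|\iint\Phi\,d\nu_x\,d\nu_y\Big|\le C(1+d(x,y)/r)^{-q-1}.$$

Let $x_1,\dots,x_n$ be a maximal $r$-separated subset of $X$, so that $n\ge cr^{1-q}$. The measure $\nu=n^{-1}\sum\nu_{x_i}$ has density $O(1/r)$ and satisfies $\iint\Phi\,d\nu\,d\nu\le Cr^{q-1}$. By (4.1),

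$$\frac12\le\int f\,d\nu\le Cr^{-1}\|f-g\|_1+Cr^{(q-1)/2}\|g^*\|_\Phi.$$

Take $r=\lambda^{1/q}$. Then either $\|f-g\|_1\ge cr$ or $\lambda\|g^*\|_\Phi^2\ge cr$, with $c$ independent of $\Phi$. This proves the bound for small $\lambda$, and monotonicity in $\lambda$ gives the rest. □

*Proof of Theorem 2.2.* The classifier is the limit of polyhedral classifiers $f_k$, each obtained by corrugating the boundary of the preceding one.

**Step 1. The scales and the model.** Let $\rho_0$ be small in terms of $q$, and put

$$N_k=\lfloor\rho_k^{-1/30}\rfloor,\quad m_k=\frac{\rho_k}{\sqrt{N_k}},\quad\rho_k'=\frac{\rho_k}{N_k},\quad\rho_k''=\frac{\rho_k}{N_k^2},\quad\rho_{k+1}=\frac{\rho_k}{N_k^3}.$$

In terms of $N=N_{k-1}$ we have $N_k\sim N^{1.1}$ and

$$\rho_{k-1}\sim N^{-30},\quad\rho_k\sim N^{-33},\quad m_k\sim N^{-33.55},\quad\rho_k'\sim N^{-34.1},\quad\rho_{k+1}'\sim N^{-37.51}.\tag{4.3}$$

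We write $X\lessapprox Y$ if $X\le C^{k+1}Y$ with $C=C(q)$. The constants in Steps 1 and 2 do not depend on $\rho_0$, which is fixed at the end of Step 2. Since $\log N_k\sim1.1^k$, the symbol $\lessapprox$ from then on means an inequality up to a power of $\log N_k$.

Define a cube and its core by

$$T_k=\{u_2=0,\ 0\le u_i\le\rho_k\ (i\ne2)\},\qquad T_k^\circ=\{u_2=0,\ 2m_k\le u_i\le\rho_k-2m_k\ (i\ne2)\}.$$

Let $Q_k$ be the $2m_k$-neighbourhood of $T_k$ in the maximum norm. With $\{\cdot\}$ denoting the fractional part, put

$$h_k(t)=\rho_k'\{t/\rho_k'\}-2\rho_k''\{t/\rho_k''\}.$$

Let the model $M_k$ be $\{u_2<h_k(u_1)\}$ in the cylinder $T_k+\mathbb Re_2$, and $\{u_2<0\}$ outside it. Its boundary has three parts:

- the part of $\{u_2=0\}$ outside $T_k$;
- side walls in the hyperplanes $u_i\in\{0,\rho_k\}$, $i\ge3$, of total area $O(\rho_k^{q-1}/N_k)$;
- *main faces* $I\times[0,\rho_k]^{q-2}$, of total area $\sim\rho_k^{q-1}$, where $I$ is a segment of the graph of $h_k$ with its jumps filled in.

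There are three types of main face. Those of one type are the translates of a single face by $i\rho_k'e_1+j\rho_k''(e_1+e_2)$, where $0\le i<N_k$ and $j$ is as follows.

| Type | Direction $w$ of $I$ | Length of $I$ | Range of $j$ |
|---|---|---|---|
| 1 | $(e_1-e_2)/\sqrt2$ | $\sqrt2\rho_k''$ | $0\le j<N_k$ |
| 2 | $e_2$ | $2\rho_k''$ | $0\le j<N_k-1$ |
| 3 | $e_2$ | $\rho_k'-2\rho_k''$ | $j=0$ |

The profile $h_k$ is chosen for the following property.

**(P)** *The faces of type 1 with a fixed $i$ lie in a slab of thickness $O(\rho_k'')$ with normal $w$. All the faces of type 2 or 3 lie in a slab of thickness $O(\rho_k')$ with normal $w$.*

In one face of each type, place a maximal rectangular grid of cubes of side $\rho_{k+1}$ and spacing $\rho_{k+1}+5m_{k+1}$. The grid is parallel to the edges of the face and stays at distance at least $\rho_{k+1}$ from them. Copy it to the other faces of that type by translation.

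Write each cube as $J(T_{k+1})$, where $J$ is an isometry whose linear part depends only on the type. We require this linear part to send $e_2$ to the outer normal of $M_k$ and $e_*$ to $w$, where

$$e_*=e_3\ \text{ if }q\ge3,\qquad e_*=e_1\ \text{ if }q=2.$$

Call this family of isometries $\mathcal J_k$. Each cube is at distance at least $c\rho_{k+1}$ from all other faces of $M_k$. The sets $J(T_{k+1}^\circ)$ cover all but a fraction $O(N_{k+1}^{-1/2})$ of each main face.

**Step 2. The classifier.** We define classifiers $f_k$, whose jump sets $\Gamma_k$ lie in finitely many great spheres, together with finite families $\mathcal T_k$ of charts, called *tiles*. Each $\sigma\in\mathcal T_k$ will satisfy $f_k\circ\sigma=-\operatorname{sgn}u_2$ almost everywhere on $Q_k$. The *boxes* $\sigma(Q_k)$ will be pairwise disjoint. We call $\sigma(T_k^\circ)$ the *core* of $\sigma$.

First, every great sphere $S$ has a *standard $k$-packing*. By this we mean a family of charts with disjoint boxes, whose cores lie in $S$ and cover all but a fraction $O(N_k^{-1/2})$ of it. To obtain one, project a grid on the surface of a cube radially onto $S$. This cuts $S$ into pieces of diameter $\sim r=N_k\rho_k$. In a chart centred in each piece, place a grid of copies of $T_k$ with spacing $\rho_k+5m_k$, keeping those at distance at least $\rho_k$ from the other pieces. Then apply Lemma 3.4, noting that $r^2\ll m_k$.

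Let $f_0$ be the classifier of a hemisphere and $\mathcal T_0$ a standard $0$-packing of its boundary. Here and below, the sign of $u_2$ in each chart is adjusted as needed. Given $f_k$ and $\mathcal T_k$, put

$$f_{k+1}\circ\sigma=2\cdot\mathbf 1_{M_k}-1\quad\text{on }Q_k,\qquad\sigma\in\mathcal T_k,$$

and put $f_{k+1}=f_k$ elsewhere. The family $\mathcal T_{k+1}$ has two parts.

The *regular* tiles are the charts $\sigma_J$ of Lemma 3.4, for $\sigma\in\mathcal T_k$ and $J\in\mathcal J_k$. Since $\rho_k^2\ll m_{k+1}\ll\rho_{k+1}$, they have the required properties.

The *additional* tiles cover the rest of the boundary. Call $x\in\Gamma_{k+1}$ *flat* if $f_{k+1}$ agrees on $B(x,s)$ with the classifier of a hemisphere, where $s=10q\rho_{k+1}$. For a great sphere $S$, let $W_S$ be the set of flat points whose hemisphere is bounded by $S$ and which lie in no main face created at this step. By averaging over the rotations of $S$, choose a standard $(k+1)$-packing whose cores cover all but a fraction $O(N_{k+1}^{-1/2})$ of $W_S$. Keep the charts whose cores meet $W_S$.

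The box of such a chart lies in $B(x,s/5)$ for some $x\in W_S$. The ball $B(x,s)$ contains no boundary outside $S$. It also misses the new main faces, because the boundary does not continue flatly across an edge of a main face. Hence all the boxes of $\mathcal T_{k+1}$ are disjoint.

We now estimate areas. Since $\#\mathcal T_k\,\rho_k^{q-1}\le C|\Gamma_k|$, we have $|\Gamma_{k+1}|\le C|\Gamma_k|$. Therefore

$$|\Gamma_k|\lessapprox1,\qquad\#\mathcal T_k\lessapprox\rho_k^{1-q},\qquad\|f_{k+1}-f_k\|_1\lessapprox\rho_k'.\tag{4.4}$$

For $j\le k$, passing from $f_j$ to $f_{j+1}$ creates points that fail the flatness condition at radius $s$ only within distance $Cs$ of the relative boundary of their face of $M_j$. In each box, these relative boundaries consist of $O(N_j^2)$ convex pieces of dimension $q-2$ and diameter $O(\rho_j)$. So the nonflat points of $\Gamma_{k+1}$ have area at most

$$C\sum_{j\le k}\#\mathcal T_j\,N_j^2s\rho_j^{q-2}\lessapprox s/\rho_k''\lessapprox N_k^{-1}.$$

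Consequently, for every $k$, the cores of $\mathcal T_k$ cover $\Gamma_k$ up to area $\lessapprox N_k^{-1/2}$. The set $\Gamma_{k+1}$ is contained in the union of this uncovered part, the new side walls and the new main faces. Shifting the index, we obtain

$$\big|\Gamma_k\setminus\{\text{cores of the regular tiles of }\mathcal T_k\}\big|\lessapprox N_{k-1}^{-1/2},\qquad k\ge1.\tag{4.5}$$

By (4.4), $f_k$ converges in $L^1$ to a $\pm1$-valued function $f$, and $\|f-f_k\|_1\lessapprox\rho_k'$. Fix $\rho_0$ so small that, in addition, $\|f-f_0\|_1<1/2$. Then $f$ is a classifier.

**Step 3. Reduction to a periodic sum.** Let $k$ be large and $N=N_{k-1}$. We use the following data.

- If $q\ge3$, take any $\varepsilon\in[\rho_{k+1}',\rho_k']$, and put $F=f_{k+1}$ and $h=h_k$.
- If $q=2$, take $\varepsilon=\rho_k'$, and put $F=f_k$ and $h=0$.

Let $g_\varepsilon=S_\varepsilon F$. By (3.2) and (4.4), $\|f-g_\varepsilon\|_1\lessapprox\varepsilon$. We claim that $v_s=S_sF-S_{2s}F$ satisfies

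$$\|v_s\|_A\lessapprox N^{-1/8}s^{(1-q)/2}\qquad\text{for }\varepsilon\le s\le N^{1/4}\varepsilon.\tag{4.6}$$

For these $s$, (4.3) gives $s/m_k\le CN^{-1/4}$.

Choose $0\le\chi_0\le1$, supported in $[m_k/2,\rho_k-m_k/2]$ and equal to $1$ on $[m_k,\rho_k-m_k]$, with $\chi_0^{(j)}=O(m_k^{-j})$. Put

$$\chi(u)=\prod_{i\ne2}\chi_0(u_i),\qquad G=\chi\cdot\big((\varphi_s-\varphi_{2s})*\operatorname{sgn}(h(u_1)-u_2)\big).$$

The support of $G$ lies in $Q_k\cap\{|u_2|\le m_k\}$ and has volume $O(s\rho_k^{q-1})$. Its derivatives of order $j$ are $O(s^{-j})$. Extending each term by zero, define

$$\widetilde v=\sum_{\sigma\in\mathcal T_{k-1}}\ \sum_{J\in\mathcal J_{k-1}}G\circ J^{-1}\circ\sigma^{-1}.$$

The terms have disjoint supports, so $\|\Delta^q\widetilde v\|_2^2\lessapprox s^{1-4q}$.

Let $\widetilde\chi$ be the sum of $(\chi\mathbf 1_{|u_2|\le m_k})\circ\sigma_J^{-1}$ over the regular tiles of $\mathcal T_k$. The part of the jump set of $F$ that lies in a regular box, over its core, is at distance more than $2s$ from $\{\widetilde\chi\ne1\}$. The remaining part has area $\lessapprox N^{-1/2}$. This follows from (4.5), because an additional box carries area comparable to its core, and a regular box carries area $O(m_k\rho_k^{q-2})$ not lying over its core. By (3.1),

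$$\|(1-\widetilde\chi)v_s\|_2^2\lessapprox sN^{-1/2}.$$

In each regular tile, spherical and Euclidean mollification differ by $O(\rho_k^2)$. By Lemma 3.4, replacing $G\circ\sigma_J^{-1}$ by $G\circ J^{-1}\circ\sigma^{-1}$ costs $O(\rho_{k-1}^2/s)$ pointwise. So, by (4.3),

$$\|\widetilde\chi v_s-\widetilde v\|_\infty^2\le C\rho_{k-1}^4s^{-2}\le CsN^{-7}.$$

Thus $\|v_s-\widetilde v\|_2^2\lessapprox sN^{-1/2}$. Lemma 3.1(ii) and (3.2) now give

$$\|v_s-\widetilde v\|_A\lessapprox N^{-3/16}s^{(1-q)/2}.\tag{4.7}$$

**Step 4. The norm of the periodic sum.** We treat the three types separately.

- For type 2 or 3, let $U=\sum G\circ J^{-1}$, summed over all $J\in\mathcal J_{k-1}$ of that type, and put $t=\rho_{k-1}'$.
- For type 1, sum only over the faces with $i=0$, and put $t=\rho_{k-1}''$.

The corresponding part of $\widetilde v$ is a sum of copies of $U$. There is one copy in each tile of $\mathcal T_{k-1}$ for types 2 and 3. For type 1 each tile has $N$ copies, translated by $i\rho_{k-1}'e_1$.

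Write $[\,\cdot\,]=[\,\cdot\,]_{s,q/2}$. We first show that

$$[U]\lessapprox1,\qquad[\partial_wU]\lessapprox1/m_k.\tag{4.8}$$

The function $U$ arises from a single $G\circ J^{-1}$ by at most $q+1$ summations over arithmetic progressions. We sum first along the $q-1$ orthogonal directions of the grid, and then, where applicable, along $\rho_{k-1}''(e_1+e_2)$ and $\rho_{k-1}'e_1$. Lemma 3.5 applies each time. It therefore suffices to prove $[G]\lessapprox1$ and $[\partial_{e_*}G]\lessapprox1/m_k$.

In one variable, $[\chi_0]\le C\log N_k$ and $[\chi_0']\le C/m_k$. The derivative $\partial_{e_*}$ falls only on one factor $\chi_0$ of $G$. The weight is submultiplicative, so multiplying by such a factor costs at most its own norm.

If $h=0$, the convolution in $G$ is a fixed test function of $u_2/s$, and both bounds follow. If $h=h_k$, then for $0<u_1<\rho_k$ we have $\operatorname{sgn}(h(u_1)-u_2)=-\operatorname{sgn}u_2+2P(u_1,u_2)$ almost everywhere, where

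$$P=\sum_{0\le i<N_k}\mathbf 1_{\triangle}(\cdot-i\rho_k'e_1)-\sum_{0\le i,j<N_k}\mathbf 1_{\triangle'}\big(\cdot-i\rho_k'e_1-j\rho_k''(e_1+e_2)\big),$$

with $\triangle=\{0<u_2<u_1<\rho_k'\}$ and $\triangle'=\{|u_2|<u_1<\rho_k''\}$. Put $s_0=\rho_{k+1}'$, so that $s_0\le\min(s,\rho_k'')$. As a function of two variables, the mollified $P$ has norm at most $C[P]_{s_0,-1}$.

By the divergence theorem, the Fourier transform of either triangle is at most $C|\xi|^{-1}\sum_e(1+|\xi\cdot e|)^{-1}$, where $e$ runs over the unit directions of its sides. So each triangle has $[\,\cdot\,]_{s_0,-1}\le C\log^2(1/s_0)$. Lemma 3.5 gives $[P]_{s_0,-1}\lessapprox1$, which proves (4.8).

Next we use (P). Choose a product $\zeta$ of one-dimensional cutoffs, equal to $1$ on the support of $U$. Its transition length is $t$ in the direction $w$ and $N^{1/2}t$ in the directions orthogonal to $w$. Since $N^{1/2}t\le m_{k-1}$, all its copies lie in the boxes of $\mathcal T_{k-1}$. They have disjoint supports, of total measure $\lessapprox t$.

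Let $E_\xi$ be obtained by replacing each copy of $U$ with the corresponding copy of $\zeta(u)e^{i\xi\cdot u}$. Since $U=\zeta U$, the part of $\widetilde v$ under consideration equals

$$(2\pi)^{-q}\int\widehat U(\xi)E_\xi\,d\xi.\tag{4.9}$$

Put

$$n=s^{-1}+|\xi|,\qquad W=ns\,t^{-1}\big(N^{-1/2}+s|\xi\cdot w|\big)\ge1.$$

By (2.3), together with $s\le t/N$ and $\rho_{k-1}^2\le s$,

$$|(\Delta+|\xi|^2)E_\xi|\le C\Big(\frac{|\xi\cdot w|}t+\frac{|\xi|}{N^{1/2}t}+\frac1{t^2}+\rho_{k-1}^2n^2\Big)\le CnW.$$

Each further derivative of this function, or of $E_\xi$, multiplies its bound by $O(n)$. Lemma 3.1(iii) with $\tau=|\xi|$ therefore yields

$$\|E_\xi\|_A^2\lessapprox n^{q-1}Wt=s^{1-q}(1+s|\xi|)^q\big(N^{-1/2}+s|\xi\cdot w|\big).$$

By the Minkowski and Cauchy inequalities and (4.8), the $A$-norm of (4.9) is

$$\lessapprox s^{(1-q)/2}[U]^{1/2}\big(N^{-1/2}[U]+s[\partial_wU]\big)^{1/2}\lessapprox N^{-1/8}s^{(1-q)/2}.$$

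Summing over the three types and using (4.7) proves (4.6).

**Step 5. The kernel.** In (4.2), use (4.6) for $s\le N^{1/4}\varepsilon$ and (3.2) for larger $s$. This gives $\|g_\varepsilon\|_A^2\lessapprox N^{-1/4}\varepsilon^{1-q}$. Since $\varepsilon\ge cN^{-37.51}$, we obtain

$$\|f-g_\varepsilon\|_1\le C\varepsilon\log^C(1/\varepsilon),\qquad\|g_\varepsilon\|_A^2\le C\varepsilon^{1-q+1/151}.$$

For large $j$, let $\varepsilon_j=2^{-j}$ if $q\ge3$, and let $\varepsilon_j=\rho_j'$ if $q=2$. By Lemma 3.1(i), choose $\Phi_j\in\mathcal Z$ with $\|g_{\varepsilon_j}\|_{\Phi_j}=\|g_{\varepsilon_j}\|_A$. Let $\Phi_0\in\mathcal Z$ have positive coefficients, and put

$$\Phi=\tfrac12\Phi_0+\tfrac14\sum_jj^{-2}\Phi_j\in\mathcal Z.$$

Then $\|g_{\varepsilon_j}\|_\Phi^2\le4j^2\|g_{\varepsilon_j}\|_A^2$. For $\lambda_j=\varepsilon_j^{\,q-1/151}$ it follows that

$$K_\Phi(f,\lambda_j)\le C\varepsilon_j\log^C(1/\varepsilon_j)\le C\lambda_j^{1/(q-1/160)}.$$

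For $q\ge3$ the sequence $\lambda_j$ is geometric, so monotonicity gives (2.4) for all $\lambda$. □

*Proof of Theorem 2.3.* Suppose that, for all small $\varepsilon$, an error of at most $\varepsilon$ forces $\|g^*\|_\Phi^2\ge c\varepsilon^{1-\beta}$. Then the functional in question is at least $c\lambda^{1/\beta}$. So we only need to bound the norm. We use the notation of Lemma 3.6.

A spherical polynomial $v$ of degree at most $l$ restricts to a trigonometric polynomial on $\gamma$. Hence

$$\mathbb E\max_\gamma|v|\le\sqrt{2l+1}\,\|v\|_2.\tag{4.10}$$

(i) Let $\|f-g\|_1\le\varepsilon$. Let $V_n$ be a smooth de la Vallée Poussin operator. It reproduces degrees up to $n$, has multipliers in $[0,1]$, and satisfies $\|\nabla V_nv\|_p\le Cn\|v\|_p$ for $p=1,\infty$ (see [16, Chapters 2 and 4]). On $\Omega$,

$$|V_ng(x)-V_ng(y)|\le Cn\delta+\int_\gamma|\nabla V_n(g-f)|.$$

The right side has expectation at most $C_\alpha n\varepsilon$. Choose $n\sim1/\varepsilon$ so that this is at most $\alpha^2/16$. Then $\mathbb E\max_\gamma|g-V_ng|\ge\alpha^2/32$. Applying (4.10) to the blocks of degrees $2^jn<l\le2^{j+1}n$ gives

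$$\frac{\alpha^2}{32}\le C\sum_{j\ge0}(2^jn)^{(1-\beta)/2}\|g^*\|_\Phi\le C\varepsilon^{(\beta-1)/2}\|g^*\|_\Phi.$$

The last assertion of (i) follows from $a_l\le1/d_l$.

(ii) Let $\int(1-fg)_+d\mu\le\varepsilon$. By (4.10) and Bernstein's inequality on $\gamma$,

$$\frac{\alpha^2}8\le C\sum_{l\ge1}\min(1,l\delta)\,l^{1/2}\|Y_lg\|_2\le C\|g^*\|_A\,\sup_{l\ge1}\min(1,l\delta)\,l^{1-q/2}.$$

The supremum is at most $\delta$ for $q\ge4$, and at most $\delta^{1/2}$ for $q=3$. Lemma 3.1(i) settles these cases.

For $q=2$, let $\nu$ be the expectation of $\mathbf 1_\Omega$ times the difference of the unit masses at $x$ and $y$. Then $\int g\,d\nu\ge\alpha^2/8$. By (2.1), for every $z\in S^2$,

$$|\Phi(z,x)-\Phi(z,y)|\le C\sup_{l\ge1}\frac{\min(1,l\delta)}{(l\sin d(z,\gamma))^{1/2}}\le C\Big(\frac{\delta}{\sin d(z,\gamma)}\Big)^{1/2}.$$

The variable $\sin d(z,\gamma)$ is uniform on $[0,1]$. So $\iint\Phi\,d\nu\,d\nu\le C\delta^{1/2}$, and (4.1) gives $\|g^*\|_\Phi^2\ge c\varepsilon^{-1/2}$. □

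*Proof of Corollary 2.4.* Let $f_0(x)=\operatorname{sgn}(x\cdot e)$. For the linear kernel, $g(x)=x\cdot e/\varepsilon$ has norm $1/\varepsilon$ and hinge risk $O(\varepsilon)$. Together with Theorem 2.1, this gives the upper bound.

Conversely, let $g=b+g^*$ have hinge risk at most $\varepsilon$, with $\varepsilon$ small. Its mean over the latitude $d(x,e)=\theta$ is

$$\bar g(\theta)=\sum_lY_lg(e)P_l(\cos\theta),\qquad|Y_lg(e)|\le\sqrt{d_l}\,\|Y_lg\|_2.$$

By Jensen's inequality, $\bar g$ also has hinge risk at most $\varepsilon$. So there are $\theta,\theta'$ within $C\varepsilon$ of $\pi/2$ with $\bar g(\theta)-\bar g(\theta')\ge1$. By (2.1),

$$1\le C\|g^*\|_A\sup_{l\ge1}\min(1,l\varepsilon)\,l^{(1-q)/2}\le C\|g^*\|_\Phi\,\varepsilon^{(\min(q,3)-1)/2}.$$

This gives the lower bound. The final assertion follows from Theorem 2.3(ii) when $q\ge4$, and from Theorem 2.2 and $\overline D_\Phi\le K_\Phi$ when $q=2,3$. □
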